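\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\dH}{d_{\mathcal H}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\epi}{epi}

\title{Generation and Lyapunov stability of set-valued contraction semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We extend the K\=omura--Crandall--Pazy theorem to semigroups of compact-valued maps that are $e^{Lt}$-Lipschitz for the Hausdorff distance. On any closed subset of $\R^n$, such a semigroup is the reachable map of a differential inclusion with closed graph and convex values. On convex sets we determine all the generators and prove an exponential formula. These semigroups are limits of Lipschitz Cusco perturbations of maximal monotone operators, and we characterize their strong invariant sets and Lyapunov pairs. In Hilbert spaces the exponential formula holds when the values have diameter $O(t)$, which contains K\=omura's theorem, but it fails in general.
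\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In this paper we study families $R=(R_t)_{t\ge0}$ of compact-valued multifunctions on a closed set $C$ which form a continuous semigroup,
\begin{equation}\label{sg}
R_0x=\{x\},\qquad R_{t+s}x=R_t(R_sx),\qquad \lim_{t\downarrow0}R_tx=\{x\},
\end{equation}
and which satisfy, for some $L\ge0$, the Filippov-type estimate
\begin{equation}\label{fil}
\dH(R_tx,R_ty)\le e^{Lt}|x-y|
\end{equation}
in the Hausdorff distance. We assume no differentiability in time, no bound on the speed, and no convexity of the sets $R_tx$. The model is the reachable map of
\begin{equation}\label{FA}
\dot x(t)\in F(x(t))-A(x(t)),\qquad x(0)\in\overline{\dom A},
\end{equation}
where $F$ is a Lipschitz multifunction on $\R^n$ with nonempty convex compact values and $A$ is maximal monotone. Adly, Hantoute and Nguyen \cite{AHN} used (\ref{FA}) to unify the Lyapunov theories of Lipschitz inclusions and of monotone evolutions. What these two classes share is (\ref{fil}), and the computation behind that estimate also drives the strong invariance theorem of \cite{AHN}. This suggests asking how far the common theory extends. Which systems satisfy (\ref{fil})? Do they always have infinitesimal data, and can stability be read from these data?

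For single-valued maps the first two questions have a classical answer. By the theorems of K\=omura \cite{Ko} and Crandall and Pazy \cite{CP}, contraction semigroups on closed convex subsets of a Hilbert space are in one-to-one correspondence with maximal monotone operators. They are recovered from the resolvents by an exponential formula (see \cite{Br,CL}).

Set-valued semigroups have long served as an axiomatic model of control systems \cite{Rox}, and their generators were used by Frankowska \cite{Fr} to study controllability. The generation results known to us start from a given right-hand side. Wolenski \cite{W1,W2} proved an exponential formula and a uniqueness theorem for Lipschitz multifunctions. Donchev and Farkhi \cite{DF} showed that a one-sided Lipschitz condition is sufficient for (\ref{fil}), and Beyn and Rieger \cite{BR} analyzed the implicit Euler scheme under that condition. One-sided Lipschitz perturbations of maximal monotone operators are treated, for instance, in \cite{JT}. We are not aware of a converse that starts from (\ref{sg}) and (\ref{fil}) alone.

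We prove such a converse. For any closed set $C\subset\R^n$, the trajectories of $R$ are absolutely continuous and are exactly the solutions of an inclusion $\dot x\in\G(x)$, where $\G$ has closed graph and convex values (Theorem \ref{T1}). When $C$ is convex, we obtain a one-to-one correspondence between the semigroups, the operators satisfying a resolvent condition of Hille--Yosida type, and the one-sided Lipschitz Cusco mappings on the relative interior of $C$ (Theorem \ref{T2}). No growth or boundary condition is involved, and
\begin{equation}\label{exp}
R_tx=\lim_{\lambda\downarrow0}(I-\lambda\G)^{-[t/\lambda]}x\qquad\text{uniformly for bounded }t.
\end{equation}
The systems (\ref{FA}) form a proper dense subclass, which we identify (Corollary \ref{C1}).

In a Hilbert space, we construct a densely defined generator and prove (\ref{exp}) when $C$ is convex and $\diam R_tx=O(t)$ on bounded sets (Theorem \ref{T3}). K\=omura's theorem is the case of diameter zero. In contrast with the single-valued theory, some restriction is necessary: for every $\alpha<1/2$ there is a semigroup on $\ell^2$ with $\diam R_tx=O(t^\alpha)$ that is not generated by any differential inclusion, in the sense made precise in Theorem \ref{T4}. The exponents $1/2\le\alpha<1$ are left open.

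Finally, we characterize the strong invariant sets and the strong $a$-Lyapunov pairs of all these semigroups on convex subsets of $\R^n$. Earlier criteria concern Lipschitz or one-sided Lipschitz Cusco mappings \cite{CLSW,DRW} and perturbations of maximal monotone operators \cite{AHN,AHN2,AHT}; see \cite{Bo,STD} for recent work. For (\ref{FA}), our criteria need none of the hypotheses of \cite{AHN} relating the set or the function to $\dom A$.

Several of our tools adapt known ideas. The generator is defined by a set-valued form of B\'enilan's integral inequality \cite{Be}, and the doubling of the time variable has the same origin. Trajectories are selected by the extremal aiming of Krasovskii and Subbotin \cite{KS}. Other debts are indicated where they occur.

Section 2 fixes the notation and introduces the generator. Section 3 treats closed subsets of $\R^n$, and Section 4 classifies the generators on convex sets. Hilbert spaces are considered in Section 5, and the stability criteria are proved in Section 6.

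\section{Notation and main tools}

Throughout, $H$ is a real Hilbert space with norm $|\cdot|$, $\B(x,\rho)$ is a closed ball, $[s]$ is the integer part of $s$, and $L\ge0$ is fixed. For $S\subset H$ we write $d_S=d(\cdot,S)$ for the distance function, $\Pi_S$ for the nearest point mapping, $\sigma_S$ for the support function, and $\|S\|:=\sup_{v\in S}|v|$. The tangent and normal cones to a convex set $C$ are $\T_C$ and $\N_C$. The proximal normal cone and subdifferential are $\N^P_S$ and $\partial_P$ (see \cite{CLSW}). Limits of compact sets are taken in the Hausdorff distance $\dH$. Standard facts on monotone operators can be found in \cite{Br} and \cite[Chapter 12]{RW}.

A multifunction is \emph{Cusco} if it is upper semicontinuous with nonempty convex compact values. We call $T$ \emph{$\kappa$-Lipschitz} if its values are nonempty and compact and $\dH(Tx,Ty)\le\kappa|x-y|$. An operator $\Gamma:H\tto H$ is identified with its graph. Its \emph{resolvent} is
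\[
J_\lambda x:=(I-\lambda\Gamma)^{-1}x=\{y:\ (y-x)/\lambda\in\Gamma(y)\},\qquad\lambda>0 .
\]

\begin{definition}
An \emph{$L$-semigroup} on a nonempty closed set $C\subset H$ is a family of $e^{Lt}$-Lipschitz multifunctions $R_t:C\tto C$, $t\ge0$, satisfying $(\ref{sg})$. A \emph{trajectory} is a function $x:[0,\infty)\to C$ such that $x(t)\in R_{t-s}x(s)$ whenever $s\le t$.
\end{definition}

A concatenation of trajectories is a trajectory. An \emph{$h$-chain} is a sequence with $z_{j+1}\in R_hz_j$; we identify it with the function $t\mapsto z_{[t/h]}$.

\begin{lemma}\label{comp}
Trajectories are continuous. Any sequence of trajectories, or of $h_k$-chains with $h_k\to0$, whose initial points converge has a subsequence converging locally uniformly to a trajectory. Every point of $R_tx$ is reached at time $t$ by a trajectory starting at $x$.
\end{lemma}

\begin{proof}
Since $\dH(R_{t+s}x,R_tx)\le e^{Lt}\|R_sx-x\|$, the map $(t,x)\mapsto R_tx$ is continuous. So, for compact $Q\subset C$, the set $\bigcup_{t\le T}R_tQ$ is compact, and $\|R_sz-z\|\to0$ uniformly on it as $s\downarrow0$. This gives the first assertion and, by the Arzel\`a--Ascoli argument, the second. For the third, use $(t/k)$-chains through the given point.
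\end{proof}

\begin{definition}
The \emph{generator} $\G$ of $R$ is the set of pairs $(y,v)\in C\times H$ with the following property: from every point of $C$ there starts a trajectory $z(\cdot)$ such that, for $0\le s\le t$,
\begin{equation}\label{gen}
|z(t)-y|^2-|z(s)-y|^2\le2\int_s^t\big(\la v,z(r)-y\ra+L|z(r)-y|^2\big)\,dr .
\end{equation}
\end{definition}

We shall often use the implication
\begin{equation}\label{sq}
|z'-y-hv|\le\kappa|z-y|\ \Longrightarrow\ |z'-y|^2\le\kappa^2|z-y|^2+2h\la v,z'-y\ra .
\end{equation}

\begin{lemma}\label{basic}
(i) $\G$ has closed graph and convex values. If $C$ is convex, then $\G(y)-\N_C(y)\subset\G(y)$.

(ii) If $y_k\to y$, $v_k\to v$, $h_k\to0^+$ and $y_k+h_kv_k\in R_{h_k}y_k$, then $v\in\G(y)$.
\end{lemma}

\begin{proof}
(i) The graph is closed by Lemma \ref{comp}. Given $v_1,v_2\in\G(y)$, concatenate trajectories satisfying (\ref{gen}) alternately for $v_1$ and $v_2$, on intervals of length $1/k$. A limit as $k\to\infty$ satisfies (\ref{gen}) for $(v_1+v_2)/2$. Subtracting a normal vector from $v$ can only increase the right-hand side of (\ref{gen}).

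(ii) By (\ref{fil}), from any point of $C$ there starts an $h_k$-chain with $|z_{j+1}-y_k-h_kv_k|\le e^{Lh_k}|z_j-y_k|$. By (\ref{sq}), for $l\le m$,
\begin{equation}\label{disc}
|z_m-y_k|^2-|z_l-y_k|^2\le\sum_{j=l}^{m-1}\Big(2h_k\la v_k,z_{j+1}-y_k\ra+(e^{2Lh_k}-1)|z_j-y_k|^2\Big).
\end{equation}
Passing to the limit with Lemma \ref{comp} gives (\ref{gen}).
\end{proof}

\section{Trajectories of the semigroup}

In this section $R$ is an $L$-semigroup on an arbitrary closed set $C\subset\R^n$. We first show that very fast motions can only point into the convex hull of $C$.

\begin{lemma}\label{hor}
Let $y_k\to y$, $h_k\to0^+$ and $y_k+h_kv_k\in R_{h_k}y_k$. If $|v_k|\to\infty$ and $v_k/|v_k|\to e$, then $\la e,z-y\ra\ge0$ for all $z\in\co C$.
\end{lemma}

\begin{proof}
Take the chains of (\ref{disc}) starting at $z\in C$, and divide that inequality by $|v_k|$. A limit trajectory satisfies $\int_0^t\la e,z(r)-y\ra\,dr\ge0$. Divide by $t$ and let $t\downarrow0$.
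\end{proof}

The next result is in the spirit of the theorem of B\'enilan and Brezis \cite{BB} on weak solutions in finite dimensions.

\begin{proposition}\label{AC}
Every trajectory $x(\cdot)$ is locally absolutely continuous on $[0,\infty)$.
\end{proposition}

\begin{proof}
Let $E$ be the span of $C-C$. Choose $b$ and $\rho>0$ with $b+(E\cap\B(0,2\rho))\subset\co C$, and fix $t_0\ge0$. Any vector $e$ as in Lemma \ref{hor}, with $y=x(t_0)$, lies in $E$. Taking $z=b-2\rho e$ gives $\la e,b-x(t_0)\ra\ge2\rho$. Hence there is $K$ such that, for all $s<t$ close to $t_0$,
\[
\rho|x(t)-x(s)|\le K(t-s)+\la x(t)-x(s),b-x(t_0)\ra .
\]
Indeed, otherwise there would be an unbounded sequence of difference quotients whose limit direction satisfies $\la e,b-x(t_0)\ra\le\rho$. Summing over partitions, we see that $x(\cdot)$ has locally bounded variation.

Let $\ell(t)$ be its length on $[0,t]$, let $\tau$ be the inverse of $t\mapsto t+\ell(t)$, and put $\gamma=x\circ\tau$. Then $\tau$ and $\gamma$ are Lipschitz, and $\tau'+|\gamma'|=1$ a.e. Suppose that $\tau'(s)=0$ and $\gamma'(s)=e$, $|e|=1$, at some $s>0$. Lemma \ref{hor}, applied to the increments from $\gamma(s)$ to $\gamma(s+1/k)$, gives $\la e,z-\gamma(s)\ra\ge0$ on $C$. This is false for $z=\gamma(s-\varepsilon)$ with $\varepsilon>0$ small. Therefore $\tau'>0$ a.e. It follows that $\tau^{-1}$ maps null sets to null sets, so $\tau^{-1}$ and $x=\gamma\circ\tau^{-1}$ are locally absolutely continuous.
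\end{proof}

\begin{theorem}\label{T1}
Let $R$ be an $L$-semigroup on a closed set $C\subset\R^n$. For $y:[0,\infty)\to C$, the following are equivalent.

(i) $y(\cdot)$ is a trajectory of $R$.

(ii) $y(\cdot)$ is locally absolutely continuous and $\dot y(t)\in\G(y(t))$ a.e.

\noindent Thus $R$ is the reachable map of this inclusion, and is determined by $\G$.
\end{theorem}

\begin{proof}
Proposition \ref{AC} and Lemma \ref{basic}(ii) give $(i)\Rightarrow(ii)$.

Assume (ii) and fix $T>0$. There are grids $0=t_0<\dots<t_N$, with $T\le t_N\le T+1$ and mesh tending to $0$, such that $v_i:=\dot y(t_i)\in\G(y(t_i))$ for $i\ge1$ and
\[
\sum_i\int_{t_{i-1}}^{t_i}|\dot y(r)-v_i|\,dr\to0 .
\]
To find them, average over the translates of a uniform grid and use the continuity of translations in $L^1$. For each grid, build a trajectory $z(\cdot)$ from $y(0)$ that satisfies (\ref{gen}) on $[t_{i-1},t_i]$ for the pair $(y(t_i),v_i)$. Add to this inequality the identity
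\[
|z(t_{i-1})-y(t_i)|^2-|z(t_{i-1})-y(t_{i-1})|^2=-2\int_{t_{i-1}}^{t_i}\la\dot y(r),z(t_{i-1})-y(r)\ra\,dr,
\]
and sum over $i\le j$. The trajectories from $y(0)$ are equicontinuous, so the inner products cancel in the limit. A limit trajectory thus satisfies $|z(t)-y(t)|^2\le2L\int_0^t|z(r)-y(r)|^2dr$ on $[0,T]$. By Gronwall's lemma it coincides with $y(\cdot)$ there.
\end{proof}

The factor $e^{Lt}$ cannot be replaced by $Ke^{Lt}$ for any $K>1$. Let $\phi:\R\to\R$ be Lipschitz with $\phi'\in\{1,K\}$ a.e., each value being taken on a set of positive measure in every interval. The flow $\phi^{-1}(\phi(x)+t)$ is $K$-Lipschitz in $x$. Any inclusion with closed graph satisfied by its orbits also has the solution $x(t)=t$, which is not an orbit.

\section{Generators on convex sets}

In this section $\Omega\subset\R^n$ is nonempty, open and convex, and $C=\overline\Omega$. A general closed convex set is covered by working in its affine hull. We fix an increasing sequence of compact convex sets $C_k\subset\Omega$ whose interiors are nonempty and cover $\Omega$. A vector $d$ is \emph{inward} at $x\in C$ if $x+sd\in\Omega$ for small $s>0$. These vectors form the interior of $\T_C(x)$.

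A Cusco mapping $G$ is \emph{$L$-OSL} (one-sided Lipschitz in the sense of \cite{DF}) if, on its domain,
\begin{equation}\label{osl}
\sigma_{G(y)}(y-z)\le\sigma_{G(z)}(y-z)+L|y-z|^2 .
\end{equation}
For such a mapping on $\Omega$, and for $y\in C$, we put
\begin{equation}\label{hat}
\widehat G(y):=\{v:\ \la v,y-z\ra\le\sigma_{G(z)}(y-z)+L|y-z|^2\ \ \forall z\in\Omega\}.
\end{equation}
Clearly $\widehat G$ contains $G$, has closed graph and convex values, and satisfies $\widehat G(y)-\N_C(y)\subset\widehat G(y)$. Its values on the boundary may be empty. Part (iv) below is an analogue of the structure theorem for maximal monotone operators \cite[Theorem 12.67]{RW}.

\begin{lemma}\label{L1}
Let $G$ be an $L$-OSL Cusco mapping on $\Omega$.

(i) In $(\ref{hat})$ it suffices to take $z$ in a dense subset of $\Omega$, and $\widehat G=G$ on $\Omega$. So $G$ is determined by its values on any dense set.

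(ii) $G$ is continuous at almost every point.

(iii) If $\B(b,\rho)\subset\Omega$, then $\rho|v|\le K+\la v,b-y\ra$ for $(y,v)\in\widehat G$, with $K$ uniform for bounded $y$.

(iv) Let $\Gamma$ have closed graph and convex values, with $G\subset\Gamma\subset\widehat G$ and $\Gamma(y)-\N_C(y)\subset\Gamma(y)$ for all $y\in C$. Then $\Gamma=\widehat G$. In particular, $\widehat G$ does not change when $L$ is increased.
\end{lemma}

\begin{proof}
(i) The function $(z,p)\mapsto\sigma_{G(z)}(p)$ is upper semicontinuous, which gives the first claim. If $y\in\Omega$ and $v\in\widehat G(y)$, take $z=y-sp$ and let $s\downarrow0$. This gives $\la v,p\ra\le\sigma_{G(y)}(p)$ for all $p$.

(ii) Fix $p$. By (\ref{osl}),
\begin{equation}\label{mono}
s\mapsto\sigma_{G(x+sp)}(p)-Ls|p|^2\quad\text{is nonincreasing.}
\end{equation}
By Fubini's theorem, this function is continuous at $s=0$ for almost every $x$. Applying (\ref{osl}) to $x+sp$ and $x'$, and using local boundedness, we get for $s>0$
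\begin{equation}\label{lsc}
\liminf_{x'\to x}\sigma_{G(x')}(p)\ge\sigma_{G(x+sp)}(p)-Ls|p|^2 .
\end{equation}
So $\sigma_{G(\cdot)}(p)$ is continuous a.e. Now let $p$ run through a countable dense set.

(iii) For $v\neq0$, take $z=b-\rho v/|v|$ in (\ref{hat}).

(iv) Let $v\in\widehat G(y)$ and let $d$ be inward at $y$. By (\ref{hat}) there is $w_s\in G(y+sd)$ with $\la w_s-v,d\ra\le Ls|d|^2$. By (iii), with $b=y+s_0d$, the vectors $w_s$ stay bounded as $s\downarrow0$. Hence
\begin{equation}\label{inw}
\text{there is }w\in\Gamma(y)\text{ with }\la w-v,d\ra\le0 .
\end{equation}
If $v\notin\Gamma(y)$, some $d_0$ satisfies $\la w-v,d_0\ra\ge1$ for all $w\in\Gamma(y)$. As $\Gamma(y)$ is nonempty and stable under subtraction of normals, $d_0\in\T_C(y)$. So $d=d_0+\varepsilon(b-y)$ is inward for $b\in\Omega$ and $\varepsilon>0$. By (iii), $\la w,b-y\ra$ is bounded below on $\Gamma(y)$. For small $\varepsilon$ this contradicts (\ref{inw}).
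\end{proof}

For $\Omega=\R^n$, the solvability part of the next lemma and its proof by Kakutani's theorem are due to Beyn and Rieger \cite{BR}.

\begin{lemma}\label{L2}
Let $G$ be as above and let $J_\lambda$ be the resolvent of $\widehat G$. If $\lambda L<1$, then $J_\lambda$ is $(1-\lambda L)^{-1}$-Lipschitz on $\R^n$. As $\lambda\downarrow0$, $J_\lambda x\to\{x\}$ for $x\in C$, and $(J_\lambda x-x)/\lambda\to G(x)$ at each continuity point of $G$.
\end{lemma}

\begin{proof}
Fix $x\in\R^n$ and $(y,v)\in\widehat G$. The mapping
\[
G'(z):=\{w\in G(z):\ \la w-v,z-y\ra\le L|z-y|^2\}
\]
is Cusco on $\Omega$. Apply Kakutani's theorem to $(z,w)\mapsto\{\Pi_{C_k}(x+\lambda w)\}\times G'(z)$, on the product of $C_k$ and a large ball. We obtain $z_k\in C_k$, $w_k\in G'(z_k)$ and $\nu_k\in\N_{C_k}(z_k)$ with $v_k:=(z_k-x)/\lambda=w_k-\nu_k$. For $z'\in C_k$,
\begin{equation}\label{kak}
\la v_k,z_k-z'\ra\le\la w_k,z_k-z'\ra\le\sigma_{G(z')}(z_k-z')+L|z_k-z'|^2 .
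\end{equation}
Let $\B(b,\rho)\subset C_1$ and take $z'=b$. Since $\lambda L<1$, the sequence $(z_k)$ is bounded. So is $(\nu_k)$, because $\rho|\nu_k|\le\la w_k-v_k,z_k-b\ra$. By (\ref{kak}), a cluster point $z$ of $(z_k)$ lies in $J_\lambda x$. Moreover,
\[
\la v_k-v,z_k-y\ra\le L|z_k-y|^2+|\nu_k|\,d_{C_k}(y),
\]
which gives in the limit $(1-\lambda L)|z-y|\le|x-(y-\lambda v)|$. This is the Lipschitz estimate.

For any $z\in J_\lambda x$ and $z'\in\Omega$, (\ref{hat}) gives $(1-\lambda L)|z-z'|\le|x-z'|+\lambda\|G(z')\|$. So $J_\lambda x$ is compact, and tends to $\{x\}$ if $x\in C$.

Finally, let $G$ be continuous at $x$. For small $\lambda$ we have $(J_\lambda x-x)/\lambda\subset G(J_\lambda x)$, and this set lies within $o(1)$ of $G(x)$. Conversely, for $v\in G(x)$ there is $v'\in G(x+\lambda v)$ with $|v'-v|=o(1)$, uniformly in $v$. Since $x+\lambda v\in J_\lambda(x+\lambda(v-v'))$, we get $d(x+\lambda v,J_\lambda x)=o(\lambda)$.
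\end{proof}

\begin{proposition}\label{P1}
Let $R$ be an $L$-semigroup on $C$. For $y\in\Omega$, let $G_R(y)$ be the convex hull of all the limits $v$ that occur in Lemma $\ref{basic}$(ii). Then $G_R$ is an $L$-OSL Cusco mapping on $\Omega$, and $\G=\widehat{G_R}$.
\end{proposition}

\begin{proof}
At an interior point no unit vector satisfies the conclusion of Lemma \ref{hor}. So the sets $(R_hy'-y')/h$ are uniformly bounded for $y'$ near $y\in\Omega$ and $h$ small. It follows that $G_R$ is Cusco, and $G_R\subset\G$ by Lemma \ref{basic}.

Let $(y,v)\in\G$ and $z\in\Omega$. Write (\ref{gen}) for a trajectory from $z$, with $s=0$, and divide by $2t$. A cluster point $w\in G_R(z)$ of $(z(t)-z)/t$ as $t\downarrow0$ satisfies $\la w-v,z-y\ra\le L|z-y|^2$. Hence $G_R$ is $L$-OSL and $\G\subset\widehat{G_R}$. Lemmas \ref{basic}(i) and \ref{L1}(iv) give equality.
\end{proof}

Existence will come from a set-valued version of the nonlinear Chernoff formula of Brezis and Pazy \cite{BP}.

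\begin{proposition}\label{P2}
Let $G$ be an $L$-OSL Cusco mapping on $\Omega$, and let $\lambda_k\to0^+$. Let $T_k:C\tto C$ be $\kappa_k$-Lipschitz, with $\kappa_k=1+L\lambda_k+o(\lambda_k)$. Assume that $(T_kz-z)/\lambda_k\to G(z)$ for all $z$ in a dense set $D\subset\Omega$. Then $\widehat G$ is the generator of an $L$-semigroup $R$ on $C$, and $T_k^{[t/\lambda_k]}x\to R_tx$ uniformly on compact subsets of $[0,\infty)\times C$.
\end{proposition}

\begin{proof}
We may assume $\kappa_k\ge1$. For $z\in D$ and $y'\in T_ky$ there is $w$ with
\begin{equation}\label{ch}
w\in(T_kz-z)/\lambda_k,\qquad|y'-z-\lambda_kw|\le\kappa_k|y-z| .
\end{equation}
Thus $\|T_k^jx-z\|\le\kappa_k^j\big(|x-z|+j\lambda_k(\|G(z)\|+1)\big)$ for large $k$. Since $D$ is dense, for each compact $Q\subset C$ we obtain
\[
\lim_{s\downarrow0}\ \limsup_{k\to\infty}\ \sup\{\|T_k^jx-x\|:\ x\in Q,\ j\lambda_k\le s\}=0 .
\]
Also $\dH(T_k^{i+j}x,T_k^ix)\le\kappa_k^i\|T_k^jx-x\|$. By the theorems of Blaschke and Arzel\`a--Ascoli, every subsequence of the maps $(t,x)\mapsto T_k^{[t/\lambda_k]}x$ has a further subsequence converging locally uniformly. The limit $R$ is an $L$-semigroup. As in Lemma \ref{comp}, chains $z_{j+1}\in T_kz_j$ from a fixed point then accumulate at trajectories of $R$.

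Apply (\ref{sq}) to (\ref{ch}), sum along chains, and pass to the limit. For $z\in D$ and $y'\in R_hy$ this gives
\[
2\la y'-y,y-z\ra\le|y'-z|^2-|y-z|^2\le2h\big(\sigma_{G(z)}(y-z)+L|y-z|^2\big)+o(h),
\]
uniformly for bounded $y$. Hence $G_R\subset G$ by Lemma \ref{L1}(i).

Conversely, let $y\in D$ and $v\in G(y)$. Choose $v_k\to v$ with $y+\lambda_kv_k\in T_ky$. The proof of Lemma \ref{basic}(ii), with $T_k$ in place of $R_{h_k}$, shows that $v\in\G(y)=G_R(y)$. So $G_R=G$ on $D$, hence on $\Omega$, and $\G=\widehat G$. By Theorem \ref{T1}, $R$ does not depend on the subsequence.
\end{proof}

We can now state the generation theorem. When the resolvents are single-valued, its condition (iii) is Minty's description of the maximal monotonicity of $LI-\Gamma$.

\begin{theorem}\label{T2}
Let $\Gamma:\R^n\tto\R^n$ have domain in $C$ and resolvents $J_\lambda$. The following are equivalent.

(i) $\Gamma$ is the generator of an $L$-semigroup $R$ on $C$.

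(ii) $\Gamma=\widehat G$ for an $L$-OSL Cusco mapping $G$ on $\Omega$.

(iii) $\Gamma$ has closed graph and convex values, $J_\lambda$ is $(1-\lambda L)^{-1}$-Lipschitz on $\R^n$ whenever $\lambda L<1$, and $\lim_{\lambda\downarrow0}J_\lambda x=\{x\}$ for all $x\in C$.

\noindent In this case $R$ and $G$ are unique, and $R$ is the reachable map of $\dot x\in\Gamma(x)$. Formula $(\ref{exp})$ holds uniformly for bounded $x\in C$, and
\begin{equation}\label{der}
G(x)=\lim_{t\downarrow0}\frac{R_tx-x}{t}\qquad\text{for almost every }x\in\Omega .
\end{equation}
\end{theorem}

\begin{proof}
Proposition \ref{P1} gives $(i)\Rightarrow(ii)$, and Lemma \ref{L2} gives $(ii)\Rightarrow(iii)$. Proposition \ref{P2}, with $T_k=J_{\lambda_k}$ and $D$ the set of continuity points of $G$, gives $(ii)\Rightarrow(i)$ and (\ref{exp}). Uniqueness and the description of $R$ follow from Theorem \ref{T1} and Lemma \ref{L1}(i).

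$(iii)\Rightarrow(ii)$. Let $G$ be the restriction of $\Gamma$ to $\Omega$. Suppose that $(y_k,v_k)\in\Gamma$, $y_k\to y\in\Omega$, $|v_k|\to\infty$ and $v_k/|v_k|\to e$. Let $\B(y,\rho)\subset C$ and $\lambda_k=\rho/|v_k|$. From $y_k\in J_{\lambda_k}(y_k-\lambda_kv_k)$ we get $y=y-\rho e$, which is absurd. So $G$ is locally bounded.

Let $(y,v)\in\Gamma$ and $z\in\Omega$. Choose $z+\lambda w_\lambda\in J_\lambda z$ with
\[
(1-\lambda L)|z+\lambda w_\lambda-y|\le|z-y+\lambda v| .
\]
As $\lambda\downarrow0$, the vectors $w_\lambda$ have a cluster point $w\in G(z)$. Squaring and expanding gives $\la w-v,z-y\ra\le L|z-y|^2$. Hence $G$ is an $L$-OSL Cusco mapping and $\Gamma\subset\widehat G$.

By Lemma \ref{L1}(iv), it remains to show that the recession cone $P$ of $\Gamma(y)$ contains $-\N_C(y)$, for $(y,v)\in\Gamma$. By the bipolar theorem, it suffices to prove that $p\in\T_C(y)$ whenever $\la p,\cdot\ra\ge0$ on $P$. For $m>0$, the set $J_\lambda(y-\lambda v+m\lambda p)$ contains a point $y+m\lambda d_{m,\lambda}$ with $(1-\lambda L)|d_{m,\lambda}|\le|p|$. Letting $\lambda\downarrow0$, we find $d_m\in\T_C(y)$ with $|d_m|\le|p|$ and $v+m(d_m-p)\in\Gamma(y)$. Letting $m\to\infty$, we find $d\in\T_C(y)$ with $|d|\le|p|$ and $d-p\in P$. Then $|p|^2\ge|d|^2\ge|p|^2+|d-p|^2$, so $p=d$.

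To prove (\ref{der}), let $G$ be continuous at $x$. By Proposition \ref{P1} and its proof, $(R_tx-x)/t$ lies within $o(1)$ of $G(x)$. Conversely, let $v\in G(x)$ and $y_j=x+j\lambda v$, $j\lambda\le t$. There are $v_j\in G(y_j)$ with $|v_j-v|\le\varepsilon(t)$, where $\varepsilon(t)\to0$ as $t\downarrow0$, independently of $v$. Since $y_j\in J_\lambda(y_{j-1}+\lambda(v-v_j))$, formula (\ref{exp}) yields $d(x+tv,R_tx)\le te^{Lt}\varepsilon(t)$.
\end{proof}

The following corollary locates the systems (\ref{FA}) in this class.

\begin{corollary}\label{C1}
(i) Let $F$ be an $L$-OSL Cusco mapping on $C$, and let $A$ be maximal monotone with $\overline{\dom A}=C$. Then $F-A$ generates an $L$-semigroup on $C$.

(ii) A generator $\widehat G$ has the form $F-A$, with $F$ Lipschitz Cusco and $A$ maximal monotone, if and only if there are $K$ and a set $D$ of full measure in $\Omega$ such that
\[
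\inf_{c\in\R^n}\dH(G(x),G(y)+c)\le K|x-y|\qquad\forall x,y\in D .
\]

(iii) Let $R$ be an $L$-semigroup on $C$ with generator $\widehat G$. There are Lipschitz Cusco mappings $F_k$ such that $F_k-\N_{C_k}$ generates an $L$-semigroup $R^k$ on $C_k$, and $R^k_t\Pi_{C_k}x\to R_tx$ uniformly on compact subsets of $[0,\infty)\times C$. The same convergence holds with $G$ in place of $F_k$.
\end{corollary}

\begin{proof}
(i) The restriction of $F-A$ to $\Omega$ is an $L$-OSL Cusco mapping, and $\Gamma=F-A$ satisfies the hypotheses of Lemma \ref{L1}(iv).

(ii) The condition is necessary because $A$ is single-valued a.e. in $\Omega$. Conversely, let $g(x)$ be the Steiner point of $G(x)$. The Steiner point is Lipschitz for $\dH$ and commutes with translations. So $F_0:=G-g$ is Lipschitz on $D$. It extends to $C$ by continuity, and to $\R^n$ by composition with $\Pi_C$. By (\ref{osl}), $L'I-g$ is monotone on $D$ for some $L'$. Extend it to a maximal monotone operator $A$ with domain in $C$ (see \cite{Br}). Then $F_0+L'I-A$ is a generator by (i), and it agrees with $G$ a.e. Lemma \ref{L1}(i) and (iv) show that it equals $\widehat G$.

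(iii) On $C_k$, define $\sigma_{F_k(\cdot)}(p)$ by mollifying $\sigma_{G(\cdot)}(p)$ with a probability density of sufficiently small radius, tending to $0$. Then $F_k$ is Lipschitz and $L$-OSL on $C_k$, and $F_k\to G$ at the continuity points of $G$. Let $(z_i)$ be a dense sequence of such points. By Lemma \ref{L2} and Theorem \ref{T2} on $C_k$, we can choose $\lambda_k\le1/k$ so that the corresponding resolvent $T_k$ of $F_k-\N_{C_k}$ satisfies
\[
\dH\big((T_kz_i-z_i)/\lambda_k,F_k(z_i)\big)\le1/k,\qquad\dH\big(T_k^{[t/\lambda_k]}x,R^k_tx\big)\le1/k,
\]
for all $i\le k$ with $z_i$ interior to $C_k$, and all $(t,x)\in[0,k]\times C_k$. Now apply Proposition \ref{P2}. The same argument works for $F_k=G$.
\end{proof}

For example, dry friction with an uncertain coefficient is described by $G(x)=-[\mu_1,\mu_2]\,\partial|\cdot|(x)$ on $\R^2$, with $0<\mu_1<\mu_2$. This mapping generates a $0$-semigroup. It violates the condition in (ii) near the origin, so it is not of the form (\ref{FA}).

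\section{Semigroups in Hilbert spaces}

In this section $R$ is an $L$-semigroup on a closed convex set $C\subset H$, and $J_\lambda$ is the resolvent of its generator. Except in Theorem \ref{T4}, we assume that for each bounded set $B\subset C$ there is $M$ such that
\begin{equation}\label{dia}
\diam R_tx\le Mt\qquad\forall x\in B,\ t\in[0,1].
\end{equation}
This does not bound the speed of the trajectories. It reflects a feature of (\ref{FA}): the rate at which two solutions separate is bounded in terms of $F$ alone.

We need two facts about a compact set $Q\subset H$:
\begin{align}
d(q,Q)^2&\le d(q,\overline{\co}\,Q)^2+(\diam Q)^2,\label{q1}\\
|\zeta-q|^2&\le d(q,Q)^2+2|q-\bar q|\diam Q\qquad\text{if }\zeta\in\Pi_Q(\bar q).\label{q2}
\end{align}
For (\ref{q1}), let $c$ be the projection of $q$ on $\overline{\co}\,Q$, and take $\zeta\in Q$ with $\la\zeta-c,c-q\ra\le0$. For (\ref{q2}), note that $q\mapsto|\zeta-q|^2-d(q,Q)^2$ vanishes at $\bar q$ and is a supremum of affine functions with slopes at most $2\diam Q$.

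As in the classical proof of K\=omura's theorem \cite{Ko,Br}, the first step is the strong convergence of approximate resolvents.

\begin{lemma}\label{H1}
Let $\lambda L<1$ and $x\in H$. Then $J_\lambda x$ is nonempty and compact. Moreover, let $q\in C$, $w\in H$ and $c\in\R$ be such that
\begin{equation}\label{adm}
d(q+hw,R_hz)^2\le|z-q|^2+2h\big(L|z-q|^2+c\big)+o(h)\qquad(h\downarrow0),
\end{equation}
uniformly for $z$ in compact subsets of $C\cap(J_\lambda x+\B(0,1))$. Then some $y\in J_\lambda x$ satisfies
\begin{equation}\label{aim}
\la(y-x)/\lambda-w,\,y-q\ra\le L|y-q|^2+c .
\end{equation}
\end{lemma}

\begin{proof}
At first let $q\in C$ and $w\in H$ be arbitrary. Put $T_hy=\overline{\co}\,R_h\Pi_Cy$ and
\[
\Psi_h(y):=\frac{h}{h+\lambda}\,x+\frac{\lambda}{h+\lambda}\,\Pi_{T_hy}(q+hw).
\]
The multifunction $T_h$ is $e^{Lh}$-Lipschitz, and $\lambda e^{Lh}<h+\lambda$ for small $h$. So $\Psi_h$ is continuous, maps a large ball into itself, and is a strict contraction for the Hausdorff measure of noncompactness. By Darbo's theorem \cite[\S9]{De}, such a map has a fixed point. For $h_k\downarrow0$ we thus obtain $y_k$ and $v_k=(y_k-x)/\lambda$ with
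\begin{equation}\label{fp}
y_k+h_kv_k=\Pi_{T_{h_k}y_k}(q+h_kw)\in C .
\end{equation}
By (\ref{dia}) and (\ref{q1}), from any point of $C$ there starts an $h_k$-chain with
\[
|z_{j+1}-y_k-h_kv_k|^2\le e^{2Lh_k}|z_j-y_k|^2+O(h_k^2)
\]
on bounded time intervals. It satisfies (\ref{disc}) up to an error $O(h_k)$. On the interval $[0,1]$, the left-hand side of (\ref{disc}) is $O(1+|y_k|)$, and the right-hand side is $-2(\lambda^{-1}-L+o(1))|y_k|^2+O(1+|y_k|)$. Hence $(y_k)$ is bounded.

Along a subsequence, $y_k\rightharpoonup y$ and $|y_k-y|^2\to\beta$, and $y\in C$ by (\ref{fp}). Put $v=(y-x)/\lambda$. For each initial point, a further subsequence of the chains converges strongly by Lemma \ref{comp}. The limit satisfies (\ref{gen}), with the additional term $-2(\lambda^{-1}-L)\beta(t-s)$ on the right. In particular $y\in J_\lambda x$. Taking $y$ as the initial point and $s=0$, dividing by $t$ and letting $t\downarrow0$, we get $\beta=0$. So $y_k\to y$ strongly.

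The same reasoning, with (\ref{gen}) in place of (\ref{disc}), applies to any sequence in $J_\lambda x$ and proves compactness. Finally, under (\ref{adm}), relation (\ref{fp}) and the inequality $|\Pi_Cy_k-q|\le|y_k-q|$ give
\[
|y_k-q+h_k(v_k-w)|^2\le|y_k-q|^2+2h_k\big(L|y_k-q|^2+c\big)+o(h_k).
\]
Expanding the square yields (\ref{aim}).
\end{proof}

\begin{proposition}\label{H2}
For $\lambda L<1$, $J_\lambda$ is $(1-\lambda L)^{-1}$-Lipschitz on $H$. The domain of $\G$ is dense in $C$. For each $b\in\dom\G$ there is $K_b$ such that, for all $\lambda>0$, $x\in H$ and $y\in J_\lambda x$,
\begin{equation}\label{en}
|y-b|^2+|y-x|^2\le|x-b|^2+2\lambda\big(K_b|y-b|+L|y-b|^2\big).
\end{equation}
\end{proposition}

\begin{proof}
By (\ref{gen}), every $(q,w)\in\G$ satisfies (\ref{adm}) with $c=0$. Then (\ref{aim}) gives $(1-\lambda L)|y-q|\le|x-(q-\lambda w)|$, which is the Lipschitz estimate.

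Let $x\in C$, $y\in J_\lambda x$, $r=|y-x|$ and $\omega=\sup_{s\le\lambda}\|R_sx-x\|$. Inequality (\ref{gen}) on $[0,\lambda]$, for a trajectory from $x$, gives $r^2\le2r\omega+\lambda L(r+\omega)^2$. So $r\le3\omega$ for small $\lambda$, and the domain is dense.

If $b\in\dom\G$, then (\ref{gen}) and Gronwall's lemma provide a trajectory with $|z(t)-b|=O(t)$. By (\ref{dia}), $\|R_tb-b\|\le K_bt$ for small $t$. For any $(y,v)\in\G$, write (\ref{gen}) for a trajectory from $b$, divide by $t$ and let $t\downarrow0$. This gives $\la v,y-b\ra\le K_b|y-b|+L|y-b|^2$, which is (\ref{en}) when $v=(y-x)/\lambda$.
\end{proof}

\begin{theorem}\label{T3}
Let $R$ be an $L$-semigroup on a closed convex subset $C$ of a Hilbert space, satisfying $(\ref{dia})$. Then its generator is densely defined in $C$ and has closed graph and convex values. Its resolvents are $(1-\lambda L)^{-1}$-Lipschitz on $H$ for $\lambda L<1$, and the exponential formula $(\ref{exp})$ holds for every $x\in C$.
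\end{theorem}

\begin{proof}
Only (\ref{exp}) remains to be proved. Fix $x\in C$ and $T>0$. A \emph{scheme} is a sequence $y_0=x$, $y_i\in J_\lambda y_{i-1}$, and we write $y(s)=y_{[s/\lambda]}$. By (\ref{en}), the following hold on $[0,T+1]$, uniformly over all schemes with $\lambda$ small.
\begin{itemize}
\item[(a)] The points $y_i$ and the sums $\sum_i|y_i-y_{i-1}|^2$ are bounded.
\item[(b)] For each $b\in\dom\G$, we have $|y_i-b|^2\le|y_{i-1}-b|^2+O(\lambda)$. So the total variation of $|y(\cdot)-b|^2$ is bounded.
\end{itemize}
Let $Q$ be the compact set $\bigcup_{t\le T+1}R_tx$. Let $M$ be the constant in (\ref{dia}) for the points of $C$ within distance $1$ of $Q$ or of these schemes.

\emph{Step 1. Every trajectory is approximated by schemes.} Let $x(\cdot)$ be a trajectory from $x$, with modulus of continuity $\omega$ on $[0,T+2]$. For $0<\tau<1$ define the $C^1$ functions
\[
q(t)=\frac1\tau\int_t^{t+\tau}x(s)\,ds\in C,\qquad m(t)=\frac1\tau\int_t^{t+\tau}|x(s)|^2ds-|q(t)|^2\ge0 .
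\]
We have $d(x(s+h),R_hz)\le e^{Lh}|z-x(s)|$. Apply (\ref{q2}) to the set $R_hz$, the point $x(s+h)$ and $\bar q=q(t+h)$, and average over $s\in[t,t+\tau]$:
\[
d(q(t+h),R_hz)^2+m(t+h)\le e^{2Lh}\big(|z-q(t)|^2+m(t)\big)+2Mh\,\omega(\tau).
\]
So $(q(t),\dot q(t))$ satisfies (\ref{adm}) with $c=Lm(t)-\frac12\dot m(t)+M\omega(\tau)$. Using Lemma \ref{H1} at the times $t=i\lambda$, we build a scheme for which $E_i:=|y_i-q(i\lambda)|^2+m(i\lambda)$ satisfies
\[
E_0\le\omega(\tau)^2,\qquad E_i\le E_{i-1}+2\lambda\big(LE_i+M\omega(\tau)\big)+o(\lambda),
\]
uniformly in $i$. Hence
\[
\limsup_{\lambda\downarrow0}\ \max_{i\lambda\le T}E_i\le e^{2LT}\big(\omega(\tau)^2+2MT\omega(\tau)\big).
\]
Here $\tau$ is arbitrary and $|q(t)-x(t)|\le\omega(\tau)$. The set of trajectories from $x$ is compact, so $R_tx$ lies within $o(1)$ of $J_\lambda^{[t/\lambda]}x$, uniformly on $[0,T]$.

\emph{Step 2. Every scheme stays close to the reachable sets.} The schemes are not yet known to be equicontinuous. We therefore average over a window of length $\tau=\eta\sqrt\lambda$, where $\eta>0$ is fixed and $\lambda$ is so small that $\lambda<\tau<1/4$. Take a smooth probability density $\varphi$ supported in $[1,2]$. Given a scheme, put $I_t=[t,t+2\tau]$ and
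\[
\Phi(t,z)=\frac1\tau\int\varphi\Big(\frac{s-t}\tau\Big)|z-y(s)|^2ds,
\]
\[
\delta(t)=\diam y(I_t),\qquad\mu(t)=\sup_{z\in Q}\ \sup_{s,s'\in I_t}\big(|z-y(s)|^2-|z-y(s')|^2\big).
\]
Both $\delta$ and $\mu$ are step functions.

For fixed $\lambda$, build an $h$-chain from $x$ by taking for $z_{j+1}$ a point of $R_hz_j$ nearest to $y(t)$, where $t=jh$. For $s\ge\lambda$, the vector $v(s)=(y(s)-y(s-\lambda))/\lambda$ belongs to $\G(y(s))$. So (\ref{gen}) and (\ref{q2}) give, for such $s$ in $I_t$,
\begin{align*}
|z_{j+1}-y(s)|^2\le{}&(1+2Lh)|z_j-y(s)|^2+2h\la v(s),z_j-y(s)\ra\\
&+2hM\delta(t)+o(h).
\end{align*}
The remainder is uniform, since $Q$ is compact and only finitely many pairs $(y(s),v(s))$ occur. We also have
\[
2\lambda\la v(s),z-y(s)\ra\le|z-y(s-\lambda)|^2-|z-y(s)|^2 .
\]
Averaging in $s$, we find
\[
\Phi(t+h,z_{j+1})\le(1+2Lh)\Phi(t,z_j)+h\big(\Delta+2M\delta(t)\big)+o(h),
\]
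where $\Delta=\partial_t\Phi(t,z_j)+\lambda^{-1}\big(\Phi(t-\lambda,z_j)-\Phi(t,z_j)\big)$. By Taylor's formula and $\int\varphi''=0$, we have $|\Delta|\le\eta^{-2}\|\varphi''\|_{L^1}\mu(t)$. Letting $h\downarrow0$, we obtain for $t\le T$
\begin{equation}\label{phi}
\min_{z\in R_tx}\Phi(t,z)\le e^{2LT}\Big(\Phi(0,x)+\frac{\|\varphi''\|_{L^1}}{\eta^2}\int_0^T\mu+2M\int_0^T\delta\Big).
\end{equation}

We now let $\lambda\downarrow0$, and denote by $K$ constants that do not depend on $\lambda$, $\eta$, the scheme, or the number $\varepsilon$ below. A given time lies in $I_t$ for a set of $t$ of measure at most $2\tau$. So (a) and the Cauchy--Schwarz inequality give
\[
\int_0^T\delta\le2\tau\sum_i|y_i-y_{i-1}|\le K\eta .
\]
Next, cover $Q$ by finitely many balls $\B(b_l,\varepsilon)$ with $b_l\in\dom\G$. By (b), $\int_0^T\mu\le K\varepsilon+O(\tau)$. As $\varepsilon$ is arbitrary, $\int_0^T\mu\to0$. The same covering and (b) show that
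\begin{equation}\label{fw}
|y(s')-z|\le|y(s)-z|+o(1)\qquad\text{uniformly for }z\in Q,\ s\le s'\le s+2\tau .
\end{equation}
In particular, $y(\cdot)\to x$ uniformly on $[0,2\tau]$, and $\Phi(0,x)\to0$.

By (\ref{phi}), for each $t\le T$ there are therefore $z\in R_tx$ and $s\in I_t$ with $|y(s)-z|^2\le K\eta+o(1)$. Using (\ref{fw}) with $s'=t+2\tau$, and the continuity of $t\mapsto R_tx$, we conclude that
\[
\sup_{t\le T}d(y(t),R_tx)^2\le K\eta+o(1),
\]
uniformly over the schemes. Since $\eta$ is arbitrary, (\ref{exp}) follows.
\end{proof}

If $R$ is single-valued, the fixed points in (\ref{fp}) are unique and do not depend on $(q,w)$. One point $y\in J_\lambda x$ then satisfies (\ref{aim}) with $c=0$ for all $(q,w)\in\G$. It follows that $J_\lambda x=\{y\}$ and that $LI-\G$ is maximal monotone, which is K\=omura's theorem.

Assumption (\ref{dia}) cannot be dropped. In the following example, each control is produced by the oscillation of a faster one, and this is repeated at infinitely many time scales.

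\begin{theorem}\label{T4}
Let $0<\alpha<1/2$. There is a $0$-semigroup $R$ on the whole space $H=\ell^2$, with $\diam R_tx\le Kt^\alpha$ for all $t$ and $x$, which has the following properties.

(i) $R$ is not single-valued, but its locally absolutely continuous trajectories are all orbits of one linear contraction semigroup. Hence $R$ is neither the reachable map of a differential inclusion $\dot x\in\Gamma(x)$ with locally absolutely continuous solutions, nor the closure of such a map.

(ii) Formula $(\ref{exp})$ holds for no operator $\Gamma$ whose resolvents are, for some $L\geq0$ and all small $\lambda$, $(1-\lambda L)^{-1}$-Lipschitz on $H$.
\end{theorem}

\begin{proof}
\emph{Construction.} Write $H=\bigoplus_{j\ge0}E_j$ with $E_j=\R^{2^j}$, and identify $E_j$ with $\mathbb C^{2^{j-1}}$ for $j\ge1$. Put
\[
m_j=16^{j(j+1)/(1-2\alpha)},\qquad a_j=m_j^{-\alpha},\qquad r_j=2^{-j}a_j .
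\]
Let $\pi$ be the projection of $\mathbb C$ on the unit disc. For $j\ge1$ and $x_j\in E_j$, define the real linear map $P_j(x_j):E_j\to E_{j-1}$ by
\[
P_j(x_j)u=\Big(\operatorname{Im}\big(\overline{\pi(x_{j,l}/r_j)}\,u_l\big)\Big)_{1\le l\le2^{j-1}} .
\]
It has norm at most $1$, it is $r_j^{-1}$-Lipschitz in $x_j$, and $P_j(x_j)x_j=0$. The set
\[
U(x)=\Big\{u\in\prod_jE_j:\ |u_j|\le1,\ \ u_j=P_{j+1}(x_{j+1})u_{j+1}\ \ \forall j\ge0\Big\}
\]
contains $0$, is convex, and is compact in the product topology. Let $R$ be the reachable map of the system
\begin{equation}\label{sys}
\dot x_j=m_j(a_ju_j-x_j)\quad(j\ge0),\qquad u(t)\in U(x(t))\ \text{ a.e.},
\end{equation}
understood componentwise, with measurable controls.

\emph{Continuity and compactness.} We have
\[
|x_j(t)-e^{-m_jt}x_j(0)|\le a_j\min\{1,m_jt\}.
\]
Since $m_{j+1}\ge2m_j$, the squares of these bounds have sum $O(t^{2\alpha})$. This gives the continuity at $t=0$ and the estimate of the diameter.

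Consider any sequence of solutions of the linear equations in (\ref{sys}), with $|u_j|\le1$ and a fixed initial point. By the same bound, along a subsequence the states converge locally uniformly in $H$, and each $u_j$ converges weakly$^*$. Each constraint $u_j=P_{j+1}(x_{j+1})u_{j+1}$ that holds eventually passes to the limit. Hence $R_tx$ is compact. Concatenating solutions along finer and finer grids, we also see that every trajectory of $R$ solves (\ref{sys}).

\emph{Nonexpansiveness.} Let $(x,u)$ solve (\ref{sys}), and let $y(0)\in H$ and $N\ge1$ be given. We define a pair $(y,u')$ solving the linear equations. For $j\ge N$ put $u'_j=u_j$. For $j=N-1,\dots,0$ put successively $u'_j=P_{j+1}(y_{j+1})u'_{j+1}$. With $d_j=|y_j-x_j|$, we have $|u'_j-u_j|\le\sum_{j<i\le N}d_i/r_i$. Since $a_j\sqrt{m_j}=16^{j(j+1)/2}$, we also have $m_ja_j/r_i\le8^{-i}\sqrt{m_jm_i}$ for $j<i$. Therefore
\[
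\frac12\frac{d}{dt}\sum_{j\le N}d_j^2\le-\sum_{j\le N}m_jd_j^2+\Big(\sum_{i\ge1}i\,8^{-i}\Big)\max_{j\le N}m_jd_j^2\le0 .
\]
The remaining $d_j$ are nonincreasing, so $|y(t)-x(t)|\le|y(0)-x(0)|$. As $N\to\infty$ we obtain a solution of (\ref{sys}) with the same bound. Thus $R$ is a $0$-semigroup.

\emph{Proof of (i).} Take $u_0\equiv1/2$ and $x_0(t)=(1-e^{-t})/2$. Given the real coordinates $u_{j-1,l}$ of $u_{j-1}$, put $\psi_{j,l}(t)=2^jm_j\int_0^tu_{j-1,l}$ and
\[
x_{j,l}=r_je^{\mathrm i\psi_{j,l}},\qquad u_{j,l}=(2^{-j}+\mathrm i\,u_{j-1,l})\,e^{\mathrm i\psi_{j,l}} .
\]
Then $|x_j|\le a_j$ and $|u_j|^2=|u_{j-1}|^2+2^{-j-1}\le3/4$, and direct substitution shows that (\ref{sys}) holds. The control $u=0$ gives a different solution from the same point. So $R$ is not single-valued.

On the other hand,
\begin{equation}\label{key}
u\in U(x)\ \text{ and }\ v:=\big(m_j(a_ju_j-x_j)\big)_j\in H\quad\Longrightarrow\quad u=0 .
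\end{equation}
Indeed, $P_j(x_j)x_j=0$ gives $|u_{j-1}|\le|v|/(m_ja_j)\to0$, while $|u_j|$ is nondecreasing in $j$. An absolutely continuous trajectory is differentiable a.e., so (\ref{key}) forces $x_j(t)=e^{-m_jt}x_j(0)$.

\emph{Proof of (ii).} Suppose that $\Gamma$ is such an operator, and let $(y,v)\in\Gamma$. Let $p\in H$ have finitely many nonzero components, and put $z=y+sp$ with $s>0$. Since $y\in J_\lambda(y-\lambda v)$, there are points $z^0=z$, $z^i\in J_\lambda z^{i-1}$ with $(1-\lambda L)|z^i-y|\le|z^{i-1}-y+\lambda v|$. Squaring, summing and using (\ref{exp}), we get
\[
d(y,R_tz)^2\le|z-y|^2+2t\big(\la v,z-y\ra+L|z-y|^2\big)+o(t).
\]
For each $t$, take a solution that attains this distance, and discard on the left the components with $p_j=0$. As $t\downarrow0$, the averages of the controls over $[0,t]$ have a cluster point $u\in U(z)$, and
\[
\sum_j\la m_j(a_ju_j-z_j)-v_j,\,p_j\ra\le Ls|p|^2 .
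\]
Letting $s\downarrow0$, we find $u\in U(y)$ with $\sum_j\la m_j(a_ju_j-y_j)-v_j,p_j\ra\le0$. As $p$ is arbitrary, the Hahn--Banach theorem in $\prod_jE_j$ shows that $v=(m_j(a_ju_j-y_j))_j$ for some $u\in U(y)$. By (\ref{key}), $v_j=-m_jy_j$. So the resolvents of $\Gamma$ are single-valued, and (\ref{exp}) contradicts (i).
\end{proof}

\section{Strong invariant sets and $a$-Lyapunov pairs}

In this section we return to the setting of Section 4, and $R$ is any $L$-semigroup on $C=\overline\Omega\subset\R^n$, with generator $\widehat G$. For $x\in C$ and $\xi$ inward at $x$, put
\[
\hh(x,\xi):=\lim_{s\downarrow0}\sigma_{G(x+s\xi)}(\xi)\in\R\cup\{+\infty\}.
\]
By (\ref{mono}), the limit exists, is positively homogeneous in $\xi$, and satisfies
\begin{equation}\label{ham}
\sigma_{G(x+s\xi)}(\xi)\le\hh(x,\xi)+Ls|\xi|^2\qquad\text{if }s>0,\ x+s\xi\in\Omega .
\end{equation}

\begin{lemma}\label{L3}
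The function $\hh$ is lower semicontinuous on its domain. For system $(\ref{FA})$, with the convention $\inf\emptyset=+\infty$,
\[
\hh(x,\xi)=\sup_{v\in F(x)}\ \inf_{x^*\in A(x)}\la\xi,v-x^*\ra .
\]
\end{lemma}

\begin{proof}
Let $(x_i,\xi_i)\to(x,\xi)$. For small $s>0$, (\ref{ham}) and (\ref{lsc}) give
\[
\liminf_i\hh(x_i,\xi_i)\ge\sigma_{G(x+2s\xi)}(\xi)-2Ls|\xi|^2,
\]
and we let $s\downarrow0$.

For (\ref{FA}), let $x_s^*$ minimize $\la\cdot,\xi\ra$ on $A(x+s\xi)$. By monotonicity, $\la x_s^*,\xi\ra\ge\la x^*,\xi\ra$ for all $x^*\in A(x)$. This gives the inequality $\le$. If $\hh(x,\xi)$ is finite, then $x_s^*$ stays bounded as $s\downarrow0$, by Lemma \ref{L1}(iii) for $-A$ with $b=x+s_0\xi$. A cluster point belongs to $A(x)$ and gives the reverse inequality.
\end{proof}

\begin{theorem}\label{T5}
For a nonempty closed set $S\subset C$, the following are equivalent.

(i) $S$ is strong invariant, that is, $R_tS\subset S$ for all $t\ge0$.

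(ii) $\hh(x,\xi)\le0$ for all $x\in S$ and all inward $\xi\in\N^P_S(x)$.
\end{theorem}

\begin{proof}
$(i)\Rightarrow(ii)$. For small $s>0$, the point $y=x+s\xi$ lies in $\Omega$ and $\Pi_S(y)=\{x\}$. Let $y_k$, $h_k$ and $v_k\to v$ be as in Lemma \ref{basic}(ii). Take $u_k\in\Pi_S(y_k+h_kv_k)$, so that $u_k\to x$. By (i) and (\ref{fil}),
\[
|y_k+h_kv_k-u_k|\le e^{Lh_k}d_S(y_k)\le e^{Lh_k}|y_k-u_k| .
\]
Squaring and passing to the limit gives $\la v,\xi\ra\le Ls|\xi|^2$. By Proposition \ref{P1}, $\sigma_{G(y)}(\xi)\le Ls|\xi|^2$, and (ii) follows.

$(ii)\Rightarrow(i)$. If $y\in\Omega$ and $u\in\Pi_S(y)$, then $y-u$ is an inward proximal normal at $u$. So $\sigma_{G(y)}(y-u)\le Ld_S(y)^2$ by (\ref{ham}).

Fix $x\in S$ and $T>0$. Let $y(\cdot)$ be any trajectory of $G-\N_{C_k}$ from $\Pi_{C_k}x$, and write $\dot y=w-\nu$ with $w\in G(y)$ and $\nu\in\N_{C_k}(y)$. By Corollary \ref{C1}(iii), these trajectories are bounded on $[0,T]$ uniformly in $k$, and so are the points $u\in\Pi_S(y(t))$. Hence $d_{C_k}(u)\le\delta_k$ for some $\delta_k\to0$. For a.e. $t\le T$,
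\[
\frac12\frac d{dt}d_S(y)^2\le\la y-u,w-\nu\ra\le Ld_S(y)^2+\delta_k|\nu| .
\]
If $\B(b,\rho)\subset C_1$, Lemma \ref{L1}(iii) gives
\[
\rho|\nu|\le\la\nu,y-b\ra\le K-\frac12\frac d{dt}|y-b|^2 .
\]
The integral of the right-hand side over $[0,T]$ is bounded independently of $k$. By Gronwall's lemma, $d_S(y(t))\to0$ as $k\to\infty$, uniformly over these trajectories. Corollary \ref{C1}(iii) now gives $R_tx\subset S$ for $t\le T$.
\end{proof}

Let $V,W:\R^n\to\R\cup\{+\infty\}$ be proper and lower semicontinuous, with $\dom V\subset C$ and $W\ge0$, and let $a\ge0$. Following \cite{AHN}, we call $(V,W)$ a \emph{strong $a$-Lyapunov pair} if every trajectory satisfies
\begin{equation}\label{ly}
e^{at}V(x(t))+\int_0^tW(x(s))\,ds\le V(x(0))\qquad\forall t\ge0 .
\end{equation}
For system (\ref{FA}), the next result removes from \cite[Theorem 5.5]{AHN} both the assumption $\dom V\subset\dom A$ and the separate condition on singular subgradients. Its reduction to an epigraph follows that paper.

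\begin{corollary}
The pair $(V,W)$ is a strong $a$-Lyapunov pair if and only if
\begin{equation}\label{crit}
\hh(x,\xi)+aV(x)+W(x)\le0
\end{equation}
for all $x\in\dom V$ and all inward $\xi\in\partial_PV(x)$.
\end{corollary}

\begin{proof}
Take Lipschitz functions $0\le W_k\uparrow W$. By Lemma \ref{L1}(iv) and Theorem \ref{T2}, the operator $(x,r)\mapsto\widehat G(x)\times\{-ar-W_k(x)\}$ generates an $L_k$-semigroup on $C\times\R$, for some $L_k$. The set $\epi V$ is strong invariant for it exactly when every trajectory of $R$ satisfies
\[
e^{at}V(x(t))+\int_0^te^{as}W_k(x(s))\,ds\le V(x(0))\qquad\forall t\ge0 .
\]
These inequalities, for all $k$, imply (\ref{ly}) by monotone convergence. They also follow from it: apply (\ref{ly}) on each interval $[t_i,t_{i+1}]$ of a partition of $[0,t]$, multiply by $e^{at_i}$, sum, and refine the partition.

We apply Theorem \ref{T5} to $\epi V$. Up to positive factors, its nonhorizontal proximal normals are the vectors $(\xi,-1)$ at $(x,V(x))$, with $\xi\in\partial_PV(x)$. For inward $\xi$, the condition of that theorem reads $\hh(x,\xi)+aV(x)+W_k(x)\le0$. It holds for all $k$ exactly when (\ref{crit}) does.

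It remains to show that (\ref{crit}) implies $\hh(x,\xi)\le0$ when $(\xi,0)$ is a nonzero inward proximal normal at $(x,r)\in\epi V$. Such a vector is also a proximal normal at $(x,V(x))$. By Rockafellar's approximation theorem \cite{Ro}, there are then $x_i\to x$, $\xi_i\in\partial_PV(x_i)$ and $\varepsilon_i\downarrow0$ such that $V(x_i)\to V(x)$ and $\varepsilon_i\xi_i\to\xi$. For large $i$ the vector $\xi_i$ is inward at $x_i$, so $\hh(x_i,\varepsilon_i\xi_i)\le-\varepsilon_iaV(x_i)$. The right-hand side tends to $0$, and Lemma \ref{L3} gives $\hh(x,\xi)\le0$.
\end{proof}

\end{document}
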